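# Variance Reduction Beyond the Tabular Case: Entropy-Regularized RL Is Agnostically Learnable at Any Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy-regularized actor–critic has sample complexity $\tilde O(1/\epsilon)$ in tabular MDPs whose initial distribution charges every state. We show that this rate needs no structure at all. For any finite policy class $\Pi$, returns in $[0,1]$ and temperature $\lambda$, an on-policy method with no critic has regret $\tilde O(e^{1/\lambda}\log|\Pi|\cdot\log^2N)$ over $N$ episodes against the best policy of $\Pi$. The environment may be stochastic, partially observed, and changed by an adversary between episodes. The bound does not involve the horizon, the numbers of states and actions, or a mismatch coefficient. The resulting sample complexity $\tilde O(e^{1/\lambda}\log|\Pi|/\epsilon)$ is optimal up to polylogarithmic factors. Interaction is essential: data collected non-adaptively require $\epsilon^{-\Omega(1/\lambda)}$ episodes. The analysis rests on a stopped policy gradient estimator whose variance is bounded by its mean in every improving direction.

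## 1. Introduction

Policy gradient methods are usually run with an entropy or Kullback–Leibler (KL) penalty, on large parametric policies, using only the trajectories of the current policy. Their global guarantees ask for much more. They need an initial distribution that already covers the optimal policy, and a class that represents the relevant value functions (Kakade and Langford, 2002; Agarwal et al., 2021). Without regularization, some assumption is necessary, since competing with a general policy class takes a number of episodes exponential in the horizon (Krishnamurthy et al., 2016; Jia et al., 2023).

Labbi et al. (2026) isolated one benefit of regularization, which they call *strong variance reduction*. With an exact critic, the variance of the actor's update is bounded by the progress that the update makes. They deduce sample complexities of $\tilde O(\log(1/\epsilon))$ with an exact critic and $\tilde O(1/\epsilon)$ with a learned one. Their analysis is tabular, and its constants are exponential in $1/(\lambda(1-\gamma)^2\rho_{\min})$, where $\rho_{\min}$ is the smallest initial probability. They leave open which of these properties survive beyond tables.

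If transitions are deterministic, the optimal trajectory law has density at most $e^{1/\lambda}$ with respect to that of the reference policy, so importance sampling suffices. If transitions are stochastic, this density can be exponential in the horizon at a fixed temperature. One might then expect exploration to be as hard as it is without regularization.

We prove that it is not. *In the worst case, an entropy-regularized problem of any horizon is no harder than one of horizon one*, up to polylogarithmic factors. Our contributions are the following.

- **Variance reduction without a critic.** We stop each candidate policy when its likelihood ratio to the actor exceeds $e^{1/\lambda+2}$. The entropy gained by reaching that level pays for any reward lost afterwards. The resulting estimator is bounded, and its mean dominates both the value gap and its own variance (Lemma 2).
- **Global convergence for any class.** A batch method, which accesses the class through an optimization oracle, converges linearly to the best value in the class, up to an error inversely proportional to the batch size (Theorem 1). With one episode per update, the regret is polylogarithmic in the number of episodes, even against an adversary (Theorem 2).
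- **Lower bounds.** The factors $e^{1/\lambda}$, $\log|\Pi|$ and $1/\epsilon$ are jointly necessary (Theorem 3). No non-adaptive method has a rate whose exponent is independent of $\lambda$ (Theorem 4).

**Table 1.** Guarantees with online access to the environment. The first row is unregularized.

| | Policy class | Environment | Horizon dependence | Rate |
|---|---|---|---|---|
| Kearns et al. (1999) | any | any | exponential | $1/\epsilon^2$ |
| Xie et al. (2025) | contains the optimum | deterministic, coverable | none | $1/\epsilon^2$ |
| Zhao et al. (2025b) | induced by a value class | Bellman complete, low eluder dimension | polynomial | $1/\epsilon$ |
| Labbi et al. (2026) | tabular | $\rho_{\min}>0$ | exponential | $1/\epsilon$ |
| **This paper** | **any** | **any** | **none, for returns in $[0,1]$** | $1/\epsilon$ |

Section 2 reviews earlier work and Section 3 sets up the problem. Sections 4 and 5 treat the batch case and the general case. Section 6 gives the lower bounds. Complete proofs are in the appendices.

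## 2. Related Works

**Entropy-regularized RL.** In tabular MDPs, $1/\epsilon$ rates with polynomial constants are known with a generative model (Lan, 2023; sharp in Liu, 2026) and with optimistic exploration (Tiapkin et al., 2023). With function approximation, fast rates are known for contextual bandits with a realizable reward class (Zhao et al., 2025a; Wu et al., 2025). Zhao et al. (2025b) obtain logarithmic regret in MDPs under the conditions of Table 1. To our knowledge, no earlier bound for a general policy class and stochastic transitions is free of both structural assumptions and the horizon.

**Policy gradient methods.** Mei et al. (2020) prove linear convergence of regularized softmax policy gradient when $\rho_{\min}>0$. Extensions beyond tables require the policy class to represent or approximate the action values (Cayci et al., 2024; Chen et al., 2026). Our batch update is the mixing step of Kakade and Langford (2002), applied to trajectory laws. Capping importance weights is common practice (Schulman et al., 2017). The new ingredient is a cap, implemented by a stopping time, whose bias the regularizer cancels.

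**Agnostic and online policy learning.** Uniform exploration learns any class at a cost exponential in the horizon (Kearns et al., 1999). Exponential weights with importance sampling have regret of order $\sqrt N$ (Auer et al., 2002), with a constant governed by a $\chi^2$ capacity of the class (Eldowa et al., 2024). Our weight update is the Prod rule (Cesa-Bianchi et al., 2007; Gaillard et al., 2014), and our self-consistent mixture resembles the specialists of Freund et al. (1997). Leaving a nonconvex class to obtain fast rates is a standard idea in aggregation (Audibert, 2007).

## 3. Background

**Environments and policies.** Observations and actions lie in finite sets $\mathcal O$ and $\mathcal A$, and the horizon is $H$. An episode is $\tau_H=(o_0,a_1,o_1,\dots,a_H,o_H)$, and $\tau_t$ is its prefix ending with $o_t$. An *environment* specifies the law of $o_0$, the law of $o_t$ given $(\tau_{t-1},a_t)$, and the law of a return $R\in[0,1]$ given $\tau_H$. Nothing else is assumed. A *policy* $\pi$ specifies $\pi(\cdot\mid\tau_{t-1})$, and we write $\mathbb P_\pi$ for the law of the episode. The learner chooses a policy, runs it, and observes $(\tau_H,R)$.

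**Entropy-regularized objective.** Fix a known reference policy $\pi_0$ with full support and a temperature $\lambda\in(0,1]$. Define

$$Z_t^\pi=\prod_{u\le t}\frac{\pi(a_u\mid\tau_{u-1})}{\pi_0(a_u\mid\tau_{u-1})},\qquad J(\pi)=\mathbb E_\pi\big[R-\lambda\log Z_H^\pi\big]=\mathbb E_\pi R-\lambda\,\mathrm{KL}(\mathbb P_\pi\|\mathbb P_{\pi_0}).$$

For uniform $\pi_0$, this is entropy regularization up to an additive constant. We set $B=1/\lambda$ and $F=BJ$. The notation $\tilde O$ hides factors polylogarithmic in its argument, which includes powers of $B$.

**Mixing and stopping.** The *mixture* $\sum_ip_i\pi_i$ is the policy with $Z_t=\sum_ip_iZ_t^{\pi_i}$. In every environment its law is $\sum_ip_i\mathbb P_{\pi_i}$, so $J$ is concave under mixing. For a stopping time $T\le H$, the *stopped policy* $\pi^T$ follows $\pi$ for the first $T$ actions and $\pi_0$ afterwards. Thus $Z_t^{\pi^T}=Z^\pi_{t\wedge T}$.

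**Tame classes.** A finite class $\mathcal I$ is *$K$-tame* if, on every history,

$$\pi(a\mid\tau_t)\le2\pi'(a\mid\tau_t)\quad\text{and}\quad|\log Z_t^\pi|\le K\qquad\text{for all }\pi,\pi'\in\mathcal I\cup\{\pi_0\},\ a\in\mathcal A .$$

Tameness costs no generality. Our bounds ignore the horizon, so we may split each action into many weakly informative virtual actions.

**Lemma 1 (Reduction).** *Let $\Pi$ be any finite class, let $N\ge2$, and set $\ell=\lceil\log_2N\rceil$. Without knowing the environment, one can construct a virtual problem with objective $J^\sharp$, and a $(4B\ell+1)$-tame class $\mathcal I$ of virtual policies with $|\mathcal I|\le(\ell+1)|\Pi|$, such that:*

1. *One episode of a virtual policy $\mu$ is simulated by one episode of a real policy $\mu^\flat$, and $J(\mu^\flat)\ge J^\sharp(\mu)$.*
2. *For any $N$ environments and any $\pi\in\Pi$, some $\tilde\pi\in\mathcal I$ satisfies $\sum_nJ_n^\sharp(\tilde\pi)\ge\sum_nJ_n(\pi)-3$.*

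The proof is in Appendix A. From now on $\mathcal I$ is $K$-tame, and

$$C=e^{B+2},\qquad M=B+K .$$

An *actor* is a mixture $\mu$ of stopped members of $\mathcal I$. In particular, $\pi_0$ is an actor. Every actor satisfies $|\log Z_t^\mu|\le K$, and $\pi(a\mid\tau_t)\le2\mu(a\mid\tau_t)$ for all $\pi\in\mathcal I$.

**The stopped gradient.** Given an actor $\mu$ and a candidate $\pi\in\mathcal I$, define

$$T=\min\{t:Z_t^\pi>CZ_t^\mu\}\wedge H,\qquad W=Z_T^\pi/Z_T^\mu,\qquad\pi^\dagger=\pi^T .\tag{1}$$

Tameness gives $W\le2C$. Let $G=BR-\log Z_H^\mu$ be the actor's rescaled regularized return, and set

$$g_\pi=W\big(BR\,\mathbf 1\{W\le C\}-\log Z_T^\mu\big)-G .\tag{2}$$

This quantity is computed from one episode of $\mu$. If $W\le C$, then $T=H$ and $g_\pi=(W-1)G$, the usual likelihood-ratio estimate of the derivative of $F$ from $\mu$ toward $\pi$. If $W>C$, the candidate receives no reward and pays no further penalty. We call the methods built on (2) `Stop-PG`.

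## 4. Analysis of `Stop-PG`: Batch Case

In this section the environment is fixed. We first bound the variance of $g_\pi$ and then derive a recursion for the actor.

**Controlling the variance.** Write $\chi_\pi=\mathbb E_\mu(W-1)^2$.

**Lemma 2.** *For every actor $\mu$ and every $\pi\in\mathcal I$, we have $|g_\pi|\le2M|W-1|$ and*

$$\mathbb E_\mu g_\pi\ge F(\pi)-F(\mu)+\frac{\chi_\pi}{2C}.\tag{3}$$

*In particular, $\mathbb E_\mu g_\pi^2\le8CM^2\,\mathbb E_\mu g_\pi$ whenever $J(\pi)\ge J(\mu)$.*

*Proof sketch.* The estimator charges the candidate the actor's penalty $\log Z^\mu_T$ in place of its own. Under $\pi$, this is a bonus of $\log W$. Stopping loses at most $B$, and it happens only when the bonus exceeds $B+2$. The remaining bonus dominates $\chi_\pi/(2C)$. See Appendix B. ∎

Inequality (3) plays both roles needed in the tabular analysis of Labbi et al. (2026). It is a gradient domination property under the actor's own law, and it bounds the noise by the progress. It involves no minimal state or action probability.

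**Updating the actor.** The gain that $g_\pi$ predicts is achieved by mixing in the *stopped* candidate.

**Lemma 3 (Actor recursion).** *For every actor $\mu$, every $\pi\in\mathcal I$ and every $\alpha\in[0,1]$,*

$$\mathbb E_\mu g_\pi\le\mathbb E_{\pi^\dagger}G-\mathbb E_\mu G,\tag{4}$$

$$F\big((1-\alpha)\mu+\alpha\pi^\dagger\big)\ge F(\mu)+\alpha\,\mathbb E_\mu g_\pi-\alpha^2\chi_\pi .\tag{5}$$

> **Algorithm 1 (Batch `Stop-PG`).** Set $\mu_0=\pi_0$ and $\alpha=1/(6C)$. For $j=0,\dots,k-1$:
> 1. Draw $n$ episodes from $\mu_j$.
> 2. Let $\hat\pi\in\mathcal I$ maximize the empirical mean of $S_\pi=g_\pi-2\alpha(W-1)^2$.
> 3. Set $\mu_{j+1}=(1-\alpha)\mu_j+\alpha\hat\pi^\dagger$.

**Theorem 1.** *With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\max_{\pi\in\mathcal I}J(\pi)-J(\mu_k)\le\Big(1-\frac1{6C}\Big)^k+\frac{70\lambda CM^2}{n}\log\frac{2k|\mathcal I|}{\delta}.$$

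The first term is a linear rate toward the global optimum of a class that need not be convex. The second has order $1/n$, because the progress absorbs the variance.

**Corollary 1.** *For any finite $\Pi$ and $\epsilon\le1/2$, one obtains a policy of value at least $\max_\Pi J-\epsilon$ with probability $1-\delta$, using $O(e^B\log(1/\epsilon))$ empirical maximizations and $\tilde O(e^{2B}\log(|\Pi|/\delta)/\epsilon)$ episodes.*

This follows from Theorem 1 and from Lemma 1, applied to $N=\lceil6/\epsilon\rceil$ copies of the environment.

## 5. Analysis of `Stop-PG`: General Case

We now update after every episode, which saves a factor $e^B$. The environment of episode $n$ may depend on everything that happened before that episode. We write $J_n$ for its objective.

**A self-consistent actor.** Given a distribution $p$ on $\mathcal I$, we want an actor that is the $p$-mixture of the candidates stopped *against that same actor*. Define, forward in $t$,

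$$Z_0^\mu=1,\qquad Z_t^\mu=\sum_{\pi\in\mathcal I}p(\pi)\,Z^\pi_{t\wedge T_\pi},\tag{6}$$

where $T_\pi$ is the stopping time (1). This is not circular, because $t\wedge T_\pi$ is determined by the ratios at times before $t$. By construction $\mu=\sum_\pi p(\pi)\pi^\dagger$. Averaging (4) over $p$ therefore gives

$$\sum_\pi p(\pi)\,\mathbb E_\mu g_\pi\le0 .\tag{7}$$

> **Algorithm 2 (`Stop-PG`).** Set $w_0\equiv1$ on $\mathcal I$ and $\eta=1/(16CM^2)$. For $n=1,\dots,N$:
> 1. Let $\mu_n$ be the actor (6) with $p\propto w_{n-1}$.
> 2. Run $\mu_n$ for one episode.
> 3. Set $w_n(\pi)=w_{n-1}(\pi)\,(1+\eta g_\pi)$ for all $\pi\in\mathcal I$.

**Theorem 2.** *Let $\Pi$ be any finite class, let $N\ge2$, and set $\ell=\lceil\log_2N\rceil$. Run Algorithm 2 through the reduction of Lemma 1. For any adaptively chosen environments, with probability at least $1-\delta$,*

$$\max_{\pi\in\Pi}\sum_{n=1}^N\big(J_n(\pi)-J_n(\mu_n^\flat)\big)\le9000\,\frac{e^{1/\lambda}}{\lambda}\,\ell^2\log\frac{2(\ell+1)|\Pi|}{\delta}.$$

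The policies that are scored are the ones that collect the data. There is no exploration bonus, no reset to intermediate states, and no value function.

**Corollary 2 (Sample complexity).** *In a fixed environment, $N=\tilde O(e^{1/\lambda}\log(|\Pi|/\delta)/\epsilon)$ episodes suffice for the uniform mixture of $\mu_1^\flat,\dots,\mu_N^\flat$ to have value at least $\max_\Pi J-\epsilon$, with probability $1-\delta$.*

This follows from the concavity of $J$.

**Discounted MDPs.** Labbi et al. (2026) maximize $\tilde v_\pi(\rho)=\mathbb E\sum_t\gamma^t(r(s_t,a_t)-\lambda\log\pi(a_t\mid s_t))$ in a finite MDP with $r\in[0,1]$. There the unregularized return has range $1/(1-\gamma)$, which enters the exponent.

**Corollary 3.** *Let $\pi_\theta(a\mid s)\propto\exp f_\theta(s,a)$ for $\theta\in[-1,1]^d$, where $\|f_\theta-f_{\theta'}\|_\infty\le L\|\theta-\theta'\|_\infty$. For any initial distribution $\rho$, with probability $1-\delta$, one finds a history-dependent policy of regularized value at least $\sup_\theta\tilde v_{\pi_\theta}(\rho)-\epsilon$ from*

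$$\tilde O\Big(\frac{d}{(1-\gamma)\epsilon}\exp\frac1{\lambda(1-\gamma)}\Big)$$

*rollouts of expected length at most $1/(1-\gamma)$. Here $\tilde O$ also hides logarithms of $L$, $|\mathcal A|$ and $1/\delta$.*

This covers log-linear and neural policies, with no assumption on what they can represent. For tables, it removes $\rho_{\min}$ and one factor $1/(1-\gamma)$ from the exponent of Labbi et al. (2026).

## 6. Lower Bounds

In both results below, the environment is a fixed MDP, $\pi_0$ is uniform, and $\Pi$ contains the optimal policy. The learner may output any policy. The proofs are in Appendix D.

**The rate is optimal, with or without a critic.**

**Theorem 3.** *Let $\lambda\le1/3$, $\epsilon\le\lambda/6$ and $d\ge1$. There is a class with $\log|\Pi|=d\log\lceil e^{1/\lambda}\rceil$ such that any learner using*

$$N\le\frac{\lambda^2e^{1/\lambda}\log|\Pi|}{24\,\epsilon}$$

*episodes has expected suboptimality greater than $\epsilon$ in some environment of horizon one. This holds even if the learner sees the exact $q$-value of each sampled pair. If it sees the exact $q$-values of all actions at each sampled state, the statement holds without the factor $e^{1/\lambda}$.*

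Since actors have value at least $-\lambda K$, Corollary 2 also holds in expectation. The minimax sample complexity is therefore $\tilde\Theta(e^{1/\lambda}\log|\Pi|/\epsilon)$. The last claim shows that the $\log(1/\epsilon)$ rate of an exact critic does not hold uniformly over environments with rare states.

**Interaction is necessary.** Call a learner *non-adaptive* if it chooses its $N$ sampling policies before seeing any data. Learning from episodes of $\pi_0$ is an example.

**Theorem 4.** *Let $\lambda\le1/10$ and $\epsilon\le1/3$. There is a class with $\log|\Pi|\le\lambda^{-1}\log(1/\epsilon)$ such that any non-adaptive learner using*

$$N\le\tfrac1{12}(3\epsilon)^{-1/(5\lambda)}$$

*episodes has expected suboptimality greater than $\epsilon$ in some environment.*

On the same class, `Stop-PG` needs $\tilde O(e^{1/\lambda}/\epsilon)$ episodes. Corollary 2 thus cannot be obtained by importance sampling from any fixed policy.

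## 7. Conclusion

The $1/\epsilon$ rate of entropy-regularized actor–critic extends to every finite policy class and every environment, at a price $e^{1/\lambda}$ that is necessary and sufficient. The mechanism is still a variance bounded by the progress, but a stopping rule supplies it in place of a critic.

These results are statistical. Algorithm 2 enumerates the class, Algorithm 1 needs an optimization oracle, and both return a mixture that lies outside the class. It remains open whether an oracle-based method attains the exponent $1/\lambda$, and which weak conditions on $\pi_0$ make the dependence on $1/\lambda$ polynomial.

## Appendix A. Reduction to Tame Classes

**Two facts on stopping.** Let $\pi$ have full support, and let $T\le T'\le H$ be stopping times. Under $\mathbb P_\pi$, the process $1/Z_t^\pi$ is a martingale. Hence $x=Z^\pi_{T'}/Z^\pi_T$ satisfies $\mathbb E_\pi[1/x]=1$, and

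$$\mathbb E_\pi\log x=\mathbb E_\pi[\log x+1/x-1]\ge0,\tag{8}$$

where the second integrand is nonnegative. Next, $\pi$ and $\pi^T$ agree on $\{T=H\}$, and the penalty of $\pi^T$ is $\mathbb E_\pi\log Z_T^\pi$. Therefore

$$F(\pi^T)\ge F(\pi)-B\,\mathbb P_\pi(T<H)+\mathbb E_\pi\log(Z_H^\pi/Z_T^\pi).\tag{9}$$

**Proof of Lemma 1.**

*Step 1: splitting the actions.* Let $\kappa(y\mid b)=(1+\mathbf 1\{y=b\})/(|\mathcal A|+1)$ for $y,b\in\mathcal A$. Replace each real step by $m$ virtual actions $y_1,\dots,y_m\in\mathcal A$. After the last one, at real history $\tau$, the learner draws the real action $a$ with probability proportional to $\pi_0(a\mid\tau)\prod_j\kappa(y_j\mid a)$, plays it, and receives $o$. The virtual observation is $(a,o)$ after $y_m$, and is blank after the other virtual actions. The return is unchanged.

The lift $\pi^\sharp$ of a real policy draws $b\sim\pi(\cdot\mid\tau)$ and emits $m$ independent samples of $\kappa(\cdot\mid b)$. Its conditional action probabilities are averages of values of $\kappa$. Any two lifts are thus within a factor $2$ on every history. The virtual reference policy is $\pi_0^\sharp$.

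For a virtual policy $\mu$, let $\mu^\flat$ be the conditional law of the next real action given the real history. It does not depend on the environment, whose kernels involve only the real history. By Bayes' rule, $(\pi_0^\sharp)^\flat=\pi_0$. Forgetting the virtual actions cannot increase the KL divergence, so $J(\mu^\flat)\ge J^\sharp(\mu)$. This proves the first claim.

The laws $\kappa(\cdot\mid b)$ are distinct, $\pi_0$ has full support, and there are finitely many histories. Under any lift, the probability that $a\ne b$ is therefore at most some $\zeta_m$ that tends to $0$. The law of the real episode under $\pi^\sharp$ is then within $H\zeta_m$ of $\mathbb P_\pi$ in total variation.

By the chain rule and data processing, the KL divergence of $\pi^\sharp$ from $\pi_0^\sharp$ is at most the expectation under $\pi^\sharp$ of $\sum_{t<H}\mathrm{KL}(\pi(\cdot\mid\tau_t)\|\pi_0(\cdot\mid\tau_t))$. This sum lies in $[0,H\log(1/\min\pi_0)]$. Thus, in every environment,

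$$J^\sharp(\pi^\sharp)\ge J(\pi)-H\zeta_m\big(1+\lambda H\log(1/\min\pi_0)\big).$$

Choose $m$ so that the last term is at most $1/N$.

*Step 2: bounding $Z$ from above.* We now work in the virtual problem and drop the symbol $\sharp$. Let $\pi$ be a lift. For $j\ge0$, let $T_j$ be the first time that $\log Z_t^\pi\ge4Bj$, or $H$ if there is none. Let $s_j$ be the sum, over the $N$ environments, of the $\mathbb P_\pi$-probability that this level is reached. Then $s_0=N$.

The ratio at most doubles in one step, so $Z^\pi_t\le2e^{4Bj}$ for $t\le T_j$. If level $j+1$ is reached, then $x=Z^\pi_{T_{j+1}}/Z^\pi_{T_j}\ge e^{4B}/2$, and so $\log x+1/x-1\ge2B$. Apply (9) at $T_j$, and (8) to the pairs $(T_j,T_{j+1})$ and $(T_{j+1},H)$. This gives

$$\sum_nF_n(\pi^{T_j})\ge\sum_nF_n(\pi)-Bs_j+2Bs_{j+1}.$$

If $s_{j+1}\ge s_j/2$ for some $j<\ell$, stopping at $T_j$ loses nothing. Otherwise $s_\ell\le N2^{-\ell}\le1$, and stopping at $T_\ell$ loses at most $B$.

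*Step 3: bounding $Z$ from below.* Stop each $\pi^{T_j}$ again, at the first time its ratio is at most $1/N$. By a change of measure to $\pi_0$, this happens with probability at most $1/N$. By (8) and (9), the total loss is again at most $B$.

Let $\mathcal I$ consist of the resulting policies, for all lifts of members of $\Pi$ and all $0\le j\le\ell$. Their ratios lie in $[1/(2N),2e^{4B\ell}]$, and on each history they coincide with some lift. Hence $\mathcal I$ is $(4B\ell+1)$-tame. In units of $J$, each of the three steps loses at most $1$ in total, which proves the second claim. ∎

## Appendix B. Batch Case

On $\{W\le C\}$ we have $T=H$. So the variable

$$X=BR\,\mathbf 1\{W\le C\}-\log Z_T^\mu$$

depends only on $\tau_T$ and, when $T=H$, on $R$. Up to time $T$, both $\mathbb P_\pi$ and $\mathbb P_{\pi^\dagger}$ have density $W$ with respect to $\mathbb P_\mu$. Since $\mathbb E_\mu G=F(\mu)$, we obtain

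$$\mathbb E_\mu W=1,\qquad\mathbb E_\mu g_\pi=\mathbb E_\pi X-F(\mu)=\mathbb E_{\pi^\dagger}X-F(\mu).\tag{10}$$

**Proof of Lemma 2.** Both $|G|$ and $|X|$ are at most $M$. If $W\le C$, then $|g_\pi|\le M|W-1|$. If $W>C$, then $W>3$ and $|g_\pi|\le M(W+1)\le2M(W-1)$.

Since $R\le1$,

$$X\ge BR-\log Z_T^\pi+\log W-B\,\mathbf 1\{W>C\}.$$

By (8), $\mathbb E_\pi[BR-\log Z_T^\pi]\ge F(\pi)$. Let $\phi(w)=w\log w-w+1$. A change of measure and (10) give

$$\mathbb E_\mu g_\pi\ge F(\pi)-F(\mu)+\mathbb E_\mu\big[\phi(W)-BW\,\mathbf 1\{W>C\}\big].$$

For $w\le C$, Taylor's formula with $\phi''(w)=1/w$ gives $\phi(w)\ge(w-1)^2/(2C)$. For $C<w\le2C$, we have $\log w\ge B+2$, so

$$\phi(w)-Bw\ge w\ge(w-1)^2/(2C).$$

This proves (3). The last claim follows from $\mathbb E_\mu g_\pi^2\le4M^2\chi_\pi$. ∎

**Proof of Lemma 3.** Let

$$D(\tau_T)=\mathrm{KL}\big(\mathbb P_{\pi_0}(\cdot\mid\tau_T)\,\|\,\mathbb P_\mu(\cdot\mid\tau_T)\big)\ge0 .$$

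The policy $\pi^\dagger$ follows $\pi_0$ after $T$, so $\mathbb E_{\pi^\dagger}\log(Z_T^\mu/Z_H^\mu)=\mathbb E_{\pi^\dagger}D$. Since $R\ge0$, we have $X\le G-\log(Z_T^\mu/Z_H^\mu)$. By (10),

$$\mathbb E_\mu g_\pi\le\mathbb E_{\pi^\dagger}G-\mathbb E_\mu G-\mathbb E_{\pi^\dagger}D,\tag{11}$$

which implies (4).

Let $\mu^+=(1-\alpha)\mu+\alpha\pi^\dagger$. By the definition of $G$,

$$F(\mu^+)=F(\mu)+\alpha\big(\mathbb E_{\pi^\dagger}G-\mathbb E_\mu G\big)-\mathrm{KL}(\mathbb P_{\mu^+}\|\mathbb P_\mu).$$

We split the divergence at time $T$.

- The law of $\tau_T$ under $\mu^+$ has density $1+\alpha(W-1)$. Its KL divergence is at most its $\chi^2$ divergence, which is $\alpha^2\chi_\pi$.
- Given $\tau_T$, the continuation under $\mu^+$ is that of $\pi_0$ with probability $\alpha W/(1+\alpha(W-1))$, and that of $\mu$ otherwise. By convexity, its expected divergence is at most $\alpha\,\mathbb E_\mu[WD]=\alpha\,\mathbb E_{\pi^\dagger}D$.

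Together with (11), these bounds give (5). ∎

**Proof of Theorem 1.** Fix a round, condition on the past, and write $\mu=\mu_j$. Since $|W-1|\le2C$, Lemma 2 gives $|S_\pi|\le3M|W-1|\le6MC$.

Let $\hat S_\pi$ be the empirical mean, let $\Lambda=\log(2k|\mathcal I|/\delta)$, and let $\xi=35CM^2\Lambda/n$. By Bernstein's inequality, with probability at least $1-\delta/k$, every $\pi\in\mathcal I$ satisfies

$$|\hat S_\pi-\mathbb E_\mu S_\pi|\le\sqrt{\frac{18M^2\chi_\pi\Lambda}{n}}+\frac{8MC\Lambda}{n}\le\alpha\chi_\pi+\xi .$$

Let $\pi^\circ$ maximize $F$ on $\mathcal I$, and let $\Delta_j=F(\pi^\circ)-F(\mu_j)$. We use (5), the choice of $\hat\pi$, and then (3) with $1/(2C)=3\alpha$:

$$\frac{\Delta_j-\Delta_{j+1}}{\alpha}\ge\mathbb E_\mu S_{\hat\pi}+\alpha\chi_{\hat\pi}\ge\hat S_{\hat\pi}-\xi\ge\hat S_{\pi^\circ}-\xi\ge\mathbb E_\mu g_{\pi^\circ}-3\alpha\chi_{\pi^\circ}-2\xi\ge\Delta_j-2\xi .$$

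A union bound over the rounds gives $\Delta_k\le(1-\alpha)^k\Delta_0+2\xi$. Since $\Delta_0\le B$, multiplying by $\lambda$ concludes the proof. ∎

## Appendix C. General Case

**Proof of Theorem 2.** We work in the virtual problem. Let $\mathbb E_n$ denote expectation given the past and the environment of episode $n$. By Lemma 2, $|\eta g_\pi|\le1/4$, so the weights stay positive.

By (7), $\sum_\pi w_n(\pi)$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta/2$,

$$\sum_\pi w_N(\pi)\le2|\mathcal I|/\delta .\tag{12}$$

Fix $\pi\in\mathcal I$ and let $d_n=F_n(\pi)-F_n(\mu_n)$. For $x\ge-1/2$ we have $1/(1+x)\le1-x+2x^2$. Lemma 2 and the identity $8\eta M^2=1/(2C)$ give

$$\mathbb E_n\frac1{1+\eta g_\pi}\le1-\eta\Big(d_n+\frac{\chi_\pi}{2C}\Big)+8\eta^2M^2\chi_\pi=1-\eta d_n\le e^{-\eta d_n}.$$

Hence $\exp(\eta\sum_{i\le n}d_i)/w_n(\pi)$ is a positive supermartingale that starts at $1$. With probability at least $1-\delta/2$, its value at time $N$ is at most $2|\mathcal I|/\delta$ for every $\pi\in\mathcal I$. Together with (12), this gives

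$$\sum_{n\le N}d_n\le32CM^2\log(2|\mathcal I|/\delta)\qquad\text{for all }\pi\in\mathcal I .$$

By Lemma 1, the real regret is at most $32\lambda CM^2\log(2|\mathcal I|/\delta)+3$. The stated constant follows from $M\le6B\ell$ and $32\cdot36\,e^2<8600$. ∎

**Proof of Corollary 3.** After each step, end the rollout with probability $1-\gamma$, and let $R$ be the last reward received. An ended episode stays in an absorbing observation, where the policies $\pi_\theta$ are taken to be uniform. If the rollout has not ended after $H$ steps, set $R=0$.

Take $\pi_0$ uniform and use the temperature $(1-\gamma)\lambda$. Write $\mathrm{KL}_t$ for the divergence of the action distribution at step $t$ from the uniform one. Then

$$J(\pi)\le(1-\gamma)\sum_{t<H}\gamma^t\,\mathbb E[r_t-\lambda\mathrm{KL}_t],$$

with equality when $\pi$ is uniform after absorption. The same sum over all $t\ge0$ equals $(1-\gamma)\tilde v_\pi(\rho)-\lambda\log|\mathcal A|$. The two sums differ by at most $\gamma^H(1+\lambda\log|\mathcal A|)$, however $\pi$ is continued after time $H$. Choose $H$ so that this is at most $(1-\gamma)\epsilon/4$.

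By Lemma 10 of Mei et al. (2020), the derivative of $\tilde v_\pi(\rho)$ with respect to the logit of $(s,a)$ is

$$(1-\gamma)^{-1}d_\rho^\pi(s)\,\pi(a\mid s)\,\big(Y(s,a)-\tilde v_\pi(s)\big).$$

Here $d^\pi_\rho$ is the normalized occupancy measure, $\tilde q_\pi$ is the regularized action value, and $Y=\tilde q_\pi-\lambda\log\pi\ge0$. Under $\pi(\cdot\mid s)$, the mean of $Y$ is $\tilde v_\pi(s)\le(1+\lambda\log|\mathcal A|)/(1-\gamma)$. The gradient thus has $\ell_1$ norm at most $2(1+\lambda\log|\mathcal A|)/(1-\gamma)^2$.

Consequently, a grid $\Pi$ with

$$\log|\Pi|=O\Big(d\log\Big(2+\frac{L(1+\lambda\log|\mathcal A|)}{(1-\gamma)^2\epsilon}\Big)\Big)$$

contains a policy within $\epsilon/4$ of the supremum. Apply Corollary 2 to this grid with accuracy $(1-\gamma)\epsilon/4$. ∎

## Appendix D. Lower Bounds

Both proofs use the Gibbs formula. With $A$ actions and action values $q$, the optimal regularized value of a state is $\lambda\log(A^{-1}\sum_ae^{Bq(a)})$.

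**Proof of Theorem 3.** Let $A=\lceil e^B\rceil\ge21$ and $p=6\epsilon/\lambda$. Each of $d$ states has initial probability $p/d$, and a further state with zero reward has the remaining mass. In state $s$, a secret action $b_s$ pays $1$ and the other actions pay $0$. The secrets are independent and uniform, and $\Pi$ is the set of the $A^d$ optimal policies. Here the $q$-value of a pair is its reward.

Each of the $d$ states has optimal value

$$V=\lambda\log\big(1+(e^B-1)/A\big)\ge0.64\lambda,$$

and we also have $1/A\le0.15\lambda$.

Fix $s$. Condition on the sequence of states, the other secrets, and the learner's randomness, and let $N_s$ be the number of visits to $s$. Run the learner as if no action paid at $s$. Let $U$ be the set of actions that it tries there, and let $\hat\pi$ be its output.

If $b_s\notin U$, the true run is identical. Suboptimality is always nonnegative, so its mean at $s$ is at least

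$$\frac1A\sum_{b\notin U}\big(V-\hat\pi(b\mid s)\big)\ge V\Big(1-\frac{N_s}{A}\Big)-\frac1A .$$

Since $\log|\Pi|\le2dB$, the hypothesis on $N$ gives $\mathbb EN_s=Np/d\le A/2$. The expected suboptimality is therefore at least $0.17p\lambda>\epsilon$.

If each visit reveals all the $q$-values of the state, take $U=\mathcal A$ when $N_s\ge1$, and $U=\emptyset$ otherwise. The same computation applies with $N_s/A$ replaced by $N_s$, and the hypothesis now gives $\mathbb EN_s\le1/2$. ∎

**Proof of Theorem 4.** Let $A=\lfloor e^{B/4}\rfloor\ge12$ and $m=\lfloor\log_3(1/\epsilon)\rfloor$. Draw a secret $b\in\mathcal A^m$ uniformly. The episode has $m$ rounds.

- In round $j$, any action other than $b_j$ ends the episode with return $0$.
- For $j<m$, the action $b_j$ ends it with return $1$ with probability $1/2$, and otherwise leads to round $j+1$.
- In round $m$, the action $b_m$ gives return $1$.

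An ended episode stays in an absorbing observation. Let $\Pi$ be the set of optimal policies, so that $\log|\Pi|\le m\log A\le B\log(1/\epsilon)$.

The optimal value in round $m$ is $V_m\ge1-\lambda\log A\ge3/4$. The earlier values satisfy $V_j=\Phi(V_{j+1})$, where

$$\Phi(v)=\lambda\log\frac{A-1+e^{B(1+v)/2}}{A}.$$

For $v\ge0$ we have $e^{B(1+v)/2}\ge A^2$, so $\Phi(v)\ge0$ and $\Phi'(v)\ge1/3$.

For each episode $n$, draw in advance the word $u_n\in\mathcal A^m$ that the sampling policy plays for as long as the episode continues. These words are independent of $b$. Let $U$ be the set of last letters of the words that begin with $b_1,\dots,b_{m-1}$. Then $\mathbb E|U|\le NA^{1-m}$.

Since $\log A\ge0.24B$, the hypothesis gives $N\le A^m/12$. The event $\{|U|\le A/2,\ b_m\notin U\}$ thus has probability at least $1-3NA^{-m}\ge3/4$.

Condition on this event and on all the randomness except $b_m$. The data and the output are then fixed, and $b_m$ is uniform on at least $A/2$ actions. Because $J$ is affine in the reward, the mean value of the output is its value in the averaged environment. In that environment, every action of round $m$ has mean return at most $2/A\le1/4$.

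The conditional suboptimality is therefore at least

$$\Phi^{\circ(m-1)}(3/4)-\Phi^{\circ(m-1)}(1/4)\ge\tfrac12\,3^{1-m}.$$

The expected suboptimality is at least $\frac98\,3^{-m}>\epsilon$. ∎
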